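# Exponential Inequalities and ψ-Weak Dependence for Contractive Threshold Autoregressions without a Density

Claude

*Autonomous unpublished manuscript*

## Abstract

We study threshold autoregressions of any order whose regression function may jump. The finitely many regimes are assumed to contract in a common norm, and the innovations are i.i.d. with finite variance. If the innovation law is not discrete, then for every choice of thresholds there are finitely many ergodic stationary solutions. Each is ψ-weakly dependent at a geometric rate once a finite period is removed, and each satisfies a maximal Hoeffding-type inequality for bounded piecewise Lipschitz functions. No density or irreducibility is required. If the support is also unbounded, the stationary law is unique and the bounds are uniform over nearby models, including models with discrete innovations. For an arbitrary innovation law, the first set of conclusions holds whenever the thresholds avoid a set of Hausdorff dimension zero. For every finitely supported law we construct a model in which they fail.

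**Keywords:** Weak dependence, exponential inequality, threshold autoregression, singular innovations, residual bootstrap.

## 1. Introduction

This paper proves exponential inequalities and geometric ψ-weak dependence for contractive threshold autoregressive (TAR) processes whose innovations need not have a density.

Doukhan and Louhichi (1999) introduced ψ-weak dependence to reach time series that are not mixing. Their main source is an autoregression driven by discrete or singular innovations, as in the residual bootstrap (Doukhan and Neumann, 2008). Exponential inequalities for this class were given by Kallabis and Neumann (2006) and Doukhan and Neumann (2007), and were studied further by Hwang and Shin (2014). Following Ango Nze and Doukhan (2004), Hwang and Shin name TAR processes among the leading examples.

However, the two standard ways of verifying weak dependence do not cover a discontinuous TAR process with such innovations. The first uses irreducibility, and assumes an innovation density with a positivity property; see Chan and Tong (1985), Chan *et al.* (1985), Cline and Pu (2004) and Truquet (2021). In that setting Gaussian concentration follows from Dedecker and Gouëzel (2015). The second uses contraction. It allows any innovations but needs a Lipschitz regression function; see Wu and Shao (2004) and Doukhan and Neumann (2008). When the regression function jumps and there is no density, a threshold can split two arbitrarily close trajectories, and no minorization is available to reunite them. Even a stationary solution need not exist.

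The closest results known to us concern models without noise. Piecewise contractions are asymptotically periodic for almost all parameters (Nogueira *et al.*, 2018; Gaivão and Pires, 2024), and Gaivão (2022) showed that the exceptional set has Hausdorff dimension zero for one-parameter families on the line.

We treat the random problem, assuming contraction in a common norm and finite innovation variance. Our main result is that any continuous component of the innovation law, however small or singular, removes all exceptional thresholds. For the remaining laws the exceptional thresholds lie in a set of dimension zero, and exceptional models exist for every finitely supported law.

Section 2 gives the definitions, Section 3 states the results, and Section 4 contains the proofs.

## 2. ψ-Weak Dependence and Threshold Autoregression

For a function $h$ on $\mathbb R^m$, let $\mathrm{Lip}(h)$ be its Lipschitz constant for the $l_1$-norm.

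**Definition 1.** (Doukhan and Louhichi, 1999) *A sequence $\{X_t\}$ is ψ-weakly dependent with coefficients $\theta_r\downarrow0$ if*
$$|\mathrm{Cov}(g(X_{i_1},\dots,X_{i_n}),h(X_{j_1},\dots,X_{j_m}))|\le\psi(g,h,n,m)\,\theta_r$$
*for all Lipschitz $g,h$ bounded by 1 and all $i_1\le\dots\le i_n<i_n+r\le j_1\le\dots\le j_m$.*

Let $K\ge2$, $1\le d\le p$, $\sigma_j>0$ and $-\infty=r_0<r_1<\dots<r_K=\infty$. The TAR model is
$$X_t=\phi_{j0}+\sum_{i=1}^p\phi_{ji}X_{t-i}+\sigma_j\varepsilon_t\qquad\text{if } r_{j-1}<X_{t-d}\le r_j. \tag{2.1}$$
Write $R=\{r_1,\dots,r_{K-1}\}$, $Z_t=(X_t,\dots,X_{t-p+1})^\top$ and $\mathbf e=(1,0,\dots,0)^\top$. In regime $j$ we have $Z_t=A_jZ_{t-1}+(\phi_{j0}+\sigma_j\varepsilon_t)\mathbf e$, where $A_j$ is the companion matrix. We assume:

**(A1)** The $\varepsilon_t$ are i.i.d., and their law $\mu$ has finite variance.

**(A2)** For some norm $|\cdot|$ on $\mathbb R^p$ and some $\lambda\in(0,1)$, $|A_jz|\le\lambda|z|$ for all $j$ and $z$.

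We scale the norm so that $|z_1|\le|z|$. The classical condition $\max_j\sum_{i\ge1}|\phi_{ji}|\le\lambda^p<1$ implies (A2), with $|z|=\max_i\lambda^{i-1}|z_i|$.

In a *solution*, $Z_0$ is independent of $\{\varepsilon_t\}_{t\ge1}$. Let $P$ be the transition kernel of $\{Z_t\}$, and let $Z_t(z)$ be the solution started at $z$. All starting points use the same innovations. Let $\mathcal F$ be the class of real functions with $|f(z)|\le1+|z|$ that are 1-Lipschitz on each slab $\{r_{j-1}<z_d\le r_j\}$. It contains $f(z)=z_1$. Put $S_k=\sum_{t=1}^k(f(Z_t)-Ef(Z_t))$.

**Definition 2.** *The model is regular if there are integers $q,N\ge1$ and constants $C<\infty$, $\rho<1$ with the following properties.*

**(R1)** *$P^q$ has exactly $N$ ergodic invariant laws $\pi_1,\dots,\pi_N$, and $P$ permutes them. For each $z$ there is a mixture of them within Wasserstein-1 distance $C(1+|z|)\rho^n$ of the law of $Z_{qn}(z)$, for all $n$.*

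**(R2)** *If $Z_0\sim\pi_i$, then $\{X_t\}$ is ψ-weakly dependent with $\psi(g,h,n,m)=m\,\mathrm{Lip}(h)$ and $\theta_r=C\rho^r$.*

**(R3)** *For every ergodic stationary solution, every $f\in\mathcal F$ with $|f|\le1$, and all $n\ge1$, $x>0$,*
$$\mathbb P\Big(\max_{k\le n}|S_k|\ge x\Big)\le C\exp\Big(-\frac{x^2}{Cn}\Big). \tag{2.2}$$
*If $Ee^{c|\varepsilon_1|}<\infty$ for some $c>0$, then for every $f\in\mathcal F$,*
$$\mathbb P\Big(\max_{k\le n}|S_k|\ge x\Big)\le C\exp\Big(-\frac{x^2}{C(n+x)}\Big). \tag{2.3}$$

By (R1), the ergodic stationary laws are the averages of the $\pi_i$ over the cycles of the permutation. Both $N>1$ and $q>1$ must be allowed, as the models $X_t=\pm2\,\mathrm{sign}(X_{t-1})+\varepsilon_t$ with $|\varepsilon_t|<1$ show.

## 3. Main Results

A law is *discrete* if it is carried by a countable set. Neighborhoods of laws refer to weak convergence.

**Theorem 1.** *Under (A1) and (A2), if $\mu$ is not discrete, the model is regular for every choice of thresholds.*

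*More generally, fix $p$, $K$, the norm, $\lambda$, a number $\Lambda\ge1$ and a non-discrete law $\mu_0$. There is a neighborhood $\mathcal N$ of $\mu_0$ such that every model satisfying (A1), (A2), $\Lambda^{-1}\le\sigma_j\le\Lambda$ and $\mu\in\mathcal N$ is regular.*

**Theorem 2.** *In the second part of Theorem 1, suppose that $\mu_0$ has unbounded support. Then $\mathcal N$, $C$ and $\rho<1$ can be chosen so that the following holds. Every such model in which $E\varepsilon_1^2$ and the absolute values of the intercepts and thresholds are at most $\Lambda$ has a unique stationary law, and*
$$E|Z_n(z)-Z_n(z')|\le C(1+|z|+|z'|)\rho^n. \tag{3.1}$$
*Moreover (R1), (R2) and (2.2) hold with $N=q=1$ and with these constants.*

**Theorem 3.** *Fix all parameters except the thresholds, and assume (A1) and (A2). There is a set $\mathcal E\subset\mathbb R$ of Hausdorff dimension zero such that the model is regular whenever no threshold lies in $\mathcal E$.*

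**Theorem 4.** *Let $\mu$ have exactly $k_0<\infty$ support points. There is a model with $p=1$, $3k_0$ regimes, all slopes equal to $1/2$ and all $\sigma_j=1$, which has a bounded stationary solution with the following properties. It is ergodic under every power of the shift, it is not ψ-weakly dependent for any ψ, and*
$$\limsup_{n\to\infty}\frac{\log\mathrm{Var}(X_1+\dots+X_n)}{\log n}=2.$$
*In particular, (2.2) and (2.3) fail.*

**Remark 1.** For bounded innovations, (2.3) bounds the probability of a fixed deviation of the sample mean by $Ce^{-cn}$. This is the order of the independent case. Inserting (R2) into the inequality of Doukhan and Neumann (2007) gives only an exponent of order $n^{1/3}$.

We do not use the inequality of Hwang and Shin (2014), whose exponent has order $n^{1/4}/\log n$. Its hypothesis $\theta_r=o(r^{-2})$ is not sufficient as stated. A stationary sequence that keeps a random sign over aperiodic renewal intervals with tail $n^{-4}$ is strongly mixing at that rate, yet it is constant on $[1,n]$ with probability at least $cn^{-3}$.

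**Remark 2.** Suppose that the true model satisfies (A1) and (A2), and that $\mu$ is non-discrete with unbounded support. Suppose also that the parameter estimates are consistent, and that the residual distribution and its second moment converge in probability to those of $\mu$. Then, with probability tending to one, the unsmoothed residual bootstrap model falls under Theorem 2, with a slightly larger $\lambda$. It is therefore geometrically weakly dependent with constants free of the sample size. Doukhan and Neumann (2008) proved this for linear autoregressions.

**Remark 3.** We do not decide whether a discrete law with infinite support can have exceptional thresholds. The constants in Definition 2 are not explicit.

## 4. Proofs

The letter $C$ denotes constants that may change from line to line. A *word* is a finite sequence $s$ in $\{1,\dots,K\}$. Let $X_t^s(z)$ be obtained by imposing regime $s_k$ at time $k$, regardless of the thresholds. Put
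$$w^s_{t,k}=\mathbf e^\top A_{s_t}\cdots A_{s_{k+1}},\qquad w_t^s=w^s_{t,0},\qquad c^s_{t,k}=\sigma_{s_k}w^s_{t,k}\mathbf e .$$
In the dual norm, $\|w^s_{t,t}\|\le1$ and $\|w^s_{t,k-1}\|\le\lambda\|w^s_{t,k}\|$. Also
$$X_t^s(z)=w_t^sz+\xi_t^s,\qquad \xi_t^s=\text{constant}+\sum_{k=1}^tc^s_{t,k}\varepsilon_k. \tag{4.1}$$
Let $s(z)$ be the sequence of regimes actually followed from $z$. Its first $d$ letters are determined by $z$, and $s_{t+d}(z)$ is determined by $X_t(z)$.

Let $V(z)=1+|z|^2$. Since $(\lambda x+y)^2\le\lambda x^2+y^2/(1-\lambda)$, there is $b<\infty$ with
$$P^nV\le\lambda^nV+b\qquad(n\ge1). \tag{4.2}$$
Truncating $V$ and letting $n\to\infty$ shows that $\pi V\le b$ for every law $\pi$ invariant under a power of $P$.

The key estimate is that, for some $\rho_0<1$ and all $z$ and $n\ge1$,
$$\mathbb P\Big(w_n^{s(z)}\ne0,\ \mathrm{dist}(X_n(z),R)\le\|w_n^{s(z)}\|\Big)\le CV(z)\rho_0^n. \tag{4.3}$$
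We first show that (4.3) implies regularity, using the following result.

**Lemma 1.** (Hennion, 1993) *Let $P$ be a bounded operator on a Banach space $(\mathbb B,\|\cdot\|)$ whose unit ball is totally bounded for a second norm $|\cdot|_*$. If $\|P^nf\|\le\gamma^n\|f\|+C|f|_*$ for all $n$ and $f$, then the essential spectral radius of $P$ is at most $\gamma$.*

**Lemma 2.** *Under (A1), (A2) and (4.3), the model is regular.*

**Proof:** We combine a separation time, as in Young (1998), with the weighted distance of Hairer *et al.* (2011).

*Step 1: a contracting distance.* Write $Z_n=Z_n(z)$ and $Z_n'=Z_n(z')$, and let $\tau=\min\{t\ge1:s_t(z)\ne s_t(z')\}$. If $|z-z'|\le1$ and $\tau=n+d$ with $n\ge1$, a threshold separates $X_n(z)$ from $X_n(z')$. By (4.1), the event in (4.3) then occurs. Hence
$$\mathbb P(\tau=n+d)\le CV(z)\rho_0^n\qquad(|z-z'|\le1). \tag{4.4}$$
Fix $1<\kappa<\min(1/\lambda,1/\rho_0)$. With $v=V(z)+V(z')$, define
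$$D(z,z')=\min\{1,\ |z-z'|+E[\kappa^\tau;\tau<\infty]\},\qquad D_\beta=\{D\,(1+\beta v)\}^{1/2}.$$
If $D<1$, then $z$ and $z'$ lie in the same slab, and the Markov property gives $ED(Z_1,Z_1')\le D/\kappa$. Since $D\le1$, the sequence $ED(Z_n,Z_n')$ is nonincreasing for every pair.

Put $M=4b/(1-\lambda)$ and $\lambda'=(1+\lambda)/2$. By the Cauchy–Schwarz inequality and (4.2), for $n\ge1$ and $z\ne z'$,
$$\Big(\frac{ED_\beta(Z_n,Z_n')}{D_\beta(z,z')}\Big)^2\le\begin{cases}(1+2\beta b)/\kappa,&D<1,\\ (1+\beta\lambda'M)/(1+\beta M),&D=1,\ v>M,\\ (1+2\beta b)\,ED(Z_n,Z_n'),&D=1,\ v\le M.\end{cases} \tag{4.5}$$
Choose $\beta>0$ with $1+2\beta b<\kappa$. The first two bounds are then less than 1. Note also that $|z-z'|\le CD_\beta(z,z')$.

*Step 2: the spectrum.* For Borel $f:\mathbb R^p\to\mathbb C$, put
$$|f|_*=\sup\frac{|f|}V,\qquad[f]=\sup_{z\ne z'}\frac{|f(z)-f(z')|}{D_\beta(z,z')},\qquad\|f\|=[f]+|f|_* .$$
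Let $\mathbb B$ be the Banach space on which $\|f\|$ is finite. We have $|f|\le C\|f\|V^{1/2}$, and $\mathcal F$ is bounded in $\mathbb B$.

By (4.2), $|P^nf|_*\le(1+b)|f|_*$. In the third case of (4.5) we have $D_\beta\ge1$ and $|Pf(z)-Pf(z')|\le(1+b)M|f|_*$. Together with the first two cases, this gives $[Pf]\le\gamma[f]+C|f|_*$ for some $\gamma<1$. By iteration, $\|P^nf\|\le\gamma^n\|f\|+C|f|_*$.

We claim that every bounded set has finite partitions into sets of arbitrarily small $D$-diameter. By (4.4), $E[\kappa^\tau;n_1<\tau<\infty]$ is uniformly small for large $n_1$, when $z$ lies in the set and $|z-z'|\le1$. For a word $s$ of length $t\le n_1$ and $r\in R$, the events $\{X_t^s(z)\le r\}$ are nested as $z$ varies, by (4.1). So two of them differ with probability $|F(z)-F(z')|$, where $F(z)=\mathbb P(X_t^s(z)\le r)$. Partition the set into pieces of small diameter on which the first $d$ regimes are constant and each of these finitely many functions $F$ varies little. Then $\mathbb P(\tau\le n_1)$ is small within each piece, which proves the claim.

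The claim and the bound $|f|\le C\|f\|V^{1/2}$ show that the unit ball of $\mathbb B$ is totally bounded for $|\cdot|_*$. Lemma 1 applies. Since the powers of $P$ are bounded,
$$\Big\|P^n-\sum_{\omega\in\Omega}\omega^n\Pi_\omega\Big\|\le C\rho^n$$
for some $\rho<1$. Here $\Omega$ is the finite set of eigenvalues of modulus 1, and the projections $\Pi_\omega$ have finite rank.

Each $\omega\in\Omega$ is a root of unity. To see this, let $Pf=\omega f$ with $f(z)\ne0$. By (4.2), $f$ is bounded, so $f^k\in\mathbb B$ for all $k\ge1$. The bounded martingale $\omega^{-n}f(Z_n)$ converges to a limit $L$ with $EL=f(z)$. If $\omega^k\notin\Omega$, the Cesàro means of $\omega^{-kn}P^n(f^k)$ tend to zero. Then $E[L^k\mid Z_0,\dots,Z_m]=0$ for all $m$, so $L=0$, a contradiction. Thus the finite set $\Omega$ contains all powers of $\omega$.

Choose $q$ with $\omega^q=1$ for all $\omega\in\Omega$, and put $\Pi=\sum_\omega\Pi_\omega$. Then $\|P^{qn}-\Pi\|\le C\rho^{qn}$.

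*Step 3: invariant laws.* The laws of $Z_{qn}(z)$ are tight, and their integrals of bounded Lipschitz functions converge. So they converge weakly to a law $\pi_z$. Because $P$ does not preserve continuity, the invariance of $\pi_z$ requires the following fact:
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathbb P(r<X_n(z)<r+\delta)=0\qquad(r\in R). \tag{4.6}$$
Fix $k$, and let $s$ be the word followed during the last $k$ steps. Take $\delta$ below all the nonzero values of $\|w_k^s\|$. By (4.3) and the Markov property, words with $w_k^s\ne0$ contribute at most $C\rho_0^kEV(Z_{n-k})$. The other words contribute at most $\sum_s\mathbb P(r<\xi_k^s<r+\delta)$, which tends to zero with $\delta$. Letting $k\to\infty$ proves (4.6).

If $f$ is bounded and continuous, $Pf$ is a bounded continuous function plus a finite sum of such functions multiplied by indicators $1\{z_d\le r\}$. Each indicator equals a continuous function outside $\{r<z_d<r+\delta\}$. So (4.6) shows that if the laws of $Z_{n_k}(z)$ converge to $\pi$, with $n_k\to\infty$, then those of $Z_{n_k+1}(z)$ converge to $\pi P$. Applying this $q$ times gives $\pi_zP^q=\pi_z$.

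Every $P^q$-invariant law satisfies $\pi f=\pi\Pi f$ on $\mathbb B$, so these laws span a finite-dimensional space. Distinct ergodic laws are mutually singular. Hence there are finitely many, $\pi_1,\dots,\pi_N$, and every invariant law is a mixture of them. The map $\pi\mapsto\pi P$ is an affine bijection of this simplex, so it permutes the $\pi_i$. For Lipschitz $f$, uniform integrability gives $\Pi f(z)=\pi_zf$, and (R1) follows by Kantorovich duality.

For $f\in\mathbb B$, the function $\Pi f$ is $P^q$-invariant, so it equals $\pi_if$ almost everywhere for $\pi_i$. Applying this to $f,Pf,\dots,P^{q-1}f$ gives
$$|P^nf-\pi_iP^nf|\le C\rho^n\|f\|V^{1/2}\qquad\pi_i\text{-a.e.} \tag{4.7}$$

*Step 4: weak dependence.* Let $H(z)=Eh(X_0(z),X_{j_2-j_1}(z),\dots,X_{j_m-j_1}(z))$. By (4.5), $E|Z_k-Z_k'|\le CD_\beta(z,z')$ for all $k$. Thus $\|H-H(0)\|\le Cm\,\mathrm{Lip}(h)$. The covariance in Definition 1 is at most $E|P^{j_1-i_n}H(Z_{i_n})-EH(Z_{j_1})|$. If $Z_0\sim\pi_i$, the law of $Z_{i_n}$ is one of $\pi_1,\dots,\pi_N$, so (4.7) gives (R2).

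*Step 5: exponential inequalities.* Let $Z_0\sim\pi_i$. Write $E_k$ for expectation given $Z_0,\dots,Z_k$, and put $y_k=f(Z_k)-Ef(Z_k)$. As in Gordin (1969), set $U_k=\sum_{j>k}E_ky_j$. Then $E_k(y_{k+1}+U_{k+1})=U_k$, and $U_k^2\le CV(Z_k)$ by (4.7).

If $|f|\le1$, put $F=2$ and $W=V$. Under the exponential moment condition, put $F(z)=C+|z|$ and $W(z)=e^{c'|z|}$ with $c'>0$ small. In both cases $|y_k|\le F(Z_k)$ and $V\le CW$. Moreover, for some $t_0>0$ and $\gamma_1<1$,
$$P(e^{t_0F}W)\le\gamma_1W+C. \tag{4.8}$$
In the first case this follows from (4.2). In the second, the left side is at most $Ce^{(c'+t_0)\lambda|z|}$, and we take $(c'+t_0)\lambda<c'$. As for $V$, (4.8) implies $\pi_iW\le C$.

We have $|e^{ty}(1+tu)-1-t(y+u)|\le t^2e^{|ty|}(y^2+|yu|)$. Hence there is $C_2$ such that $U_k^2\le C_2W(Z_k)$ and, for $|t|\le t_0$,
$$E_k\big[e^{ty_{k+1}}(1+tU_{k+1})\big]\le1+tU_k+C_2t^2W(Z_k).$$
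Put $G_k=1+tU_k+C_2t^2W(Z_k)/(1-\gamma_1)$. Then $G_k\ge1+tU_k+t^2U_k^2\ge3/4$. By (4.8),
$$E_k\big[e^{ty_{k+1}}G_{k+1}\big]\le G_k+Ct^2\le e^{C_3t^2}G_k .$$
So $e^{tS_k-C_3kt^2}G_k$ is a positive supermartingale. Using both signs of $t$, we obtain
$$\mathbb P\Big(\max_{k\le n}|S_k|\ge x\Big)\le Ce^{-tx+C_3nt^2}\qquad(0<t\le t_0).$$
The choice $t=\min\{t_0,x/(2C_3n)\}$ gives the bound in (2.3). If $|f|\le1$, only $x\le2n$ matters, which gives the bound in (2.2).

Finally, an ergodic stationary law is the average of the $\pi_i$ over a cycle. Passing to it changes the centering of $S_k$ by a bounded amount, which is absorbed in $C$. □

To prove Theorem 1 we hide fair bits in the innovations. Their effect will be so small that they rarely change the regime, while their number does not depend on how small it is. Bernoulli decompositions are a classical tool for concentration functions; see Aizenman *et al.* (2009).

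**Lemma 3.** *Let the continuous part of $\mu_0$ have mass $3a>0$. Given $C_0$ and $\vartheta>0$, there are $0<\delta'<\delta\le\vartheta$ and a neighborhood of $\mu_0$ in which every law is that of*
$$I(Y+\Delta B)+(1-I)\varepsilon'.$$
*Here $I$, $B$, $\varepsilon'$ and the pair $(Y,\Delta)$ are independent, $I$ and $B$ are Bernoulli with means $a$ and $1/2$, $\delta'\le\Delta\le\delta$, and $\sup_y\mathbb P(|Y-y|\le C_0\delta)\le\vartheta$.*

**Proof:** Let $\nu$ be the continuous part. Choose $\delta\le\vartheta$ so that every interval of length $(2C_0+2)\delta$ has $\nu$-mass at most $a\vartheta$. Take finitely many cells $J=(k\delta,(k+1)\delta)$ of positive $\nu$-mass, with total mass $\nu_*\ge3a/2$. In each cell choose open intervals $J^-<J^+$, at positive distance from each other, with $\nu(J^\pm)>\nu(J)/3$. Let $\delta'$ be the least of these distances. The conditions $\mu(J^\pm)>\nu(J)/3$ define a neighborhood of $\mu_0$.

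Pick $J$ with probability $\nu(J)/\nu_*$. Then draw $Y$ from $\mu(\cdot\mid J^-)$ and $Y+\Delta$ from $\mu(\cdot\mid J^+)$. The law of $Y+\Delta B$ is at most $3\mu/(2\nu_*)\le\mu/a$, which gives the decomposition. Finally, $\mathbb P(|Y-y|\le C_0\delta)\le a\vartheta/\nu_*\le\vartheta$. □

**Lemma 4.** *Let $a_1,\dots,a_m$ be real numbers at mutual distance at least 1, and let $\Theta_1,\dots,\Theta_m$ be i.i.d. with any law. If $H$ is the number of distinct values among the $\lfloor a_i+\Theta_i\rfloor$, then $\mathbb P(H\le e^{-x}m)\le e^{-(x-2)m}$ for all $x>0$.*

**Proof:** Let $p_i$ be the conditional probability, given $\Theta_1,\dots,\Theta_{i-1}$, that the $i$th value repeats an earlier one. For each integer $h$, the intervals $[h-a_i,h-a_i+1)$, $i\le m$, are disjoint. So each value that occurs contributes at most 1 to $\sum_ip_i$, and $\sum_ip_i\le H$.

There are $m-H$ repetitions, and $1+(e^x-1)p_i\le\exp(e^xp_i)$. Therefore $E\exp\{x(m-H)-e^xH\}\le1$. When $H\le e^{-x}m$, the exponent is at least $(x-2)m$. Markov's inequality completes the proof. □

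**Proof of Theorem 1:** The first assertion is a special case of the second. We prove (4.3) with $V$ replaced by 1, uniformly over the stated models. Superscripts $s$ are omitted when the word is fixed.

*Step 1: the coefficients.* The $p$ vectors $\mathbf e,\ A_{s_k}\mathbf e,\ \dots,\ A_{s_k}\cdots A_{s_{k-p+2}}\mathbf e$ form a triangular matrix with unit diagonal and bounded entries. Its inverse is therefore bounded. So there is $C_1\ge\Lambda$, depending only on $p$, the norm and $\Lambda$, such that
$$|c_{t,k}|\le C_1\|w_{t,k}\|\quad(1\le k\le t),\qquad\|w_{t,k}\|\le C_1\max_{k-p<i\le k}|c_{t,i}|\quad(p\le k\le t). \tag{4.9}$$
Also $\|w_{t,t}\|\le1\le C_1|c_{t,t}|$. Fix an integer $\ell>p$ with $C_1^2\lambda^\ell\le1/2$, and put $C_0=C_1^2/(1-\lambda)$.

Represent the innovations independently as in Lemma 3, with $\vartheta$ to be chosen last. Split time into blocks of length $\ell$. If $I_k=1$ at the last $p$ times of a block, call these times *active*, and call their set a *run*. Blocks contain runs independently, with probability $a^p$. Let $\mathcal G$ be generated by all the variables of the representation except the bits $B_k$ at active times. Given $\mathcal G$, those bits are independent and fair.

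Suppose that there is an active time not after $t$, and let $u$ be the last one. Either $u=t$ or $u$ ends a run. In both cases (4.9) gives
$$\sum_{k\le t,\ k\text{ active}}|c_{t,k}|\le\frac{C_1\|w_{t,u}\|}{1-\lambda}\le C_0\max\{|c_{t,k}|:k\le t,\ k\text{ in the run of }u\}. \tag{4.10}$$

Below, an event is *negligible* if its probability is at most $Ce^{-cn}$, uniformly in $z$ and the model.

*Step 2: a fixed word rarely ends near a threshold.* Put $\beta_0=a^p/(4\ell)$ and $m=\lceil\beta_0n\rceil$. Outside a negligible event depending only on the $I_k$, at least $m$ runs end in $(n/2,n]$. Condition on the $I_k$, and fix a word $s$ of length $n$ with $w_n\ne0$.

In each of the first $m$ of these runs, choose $k_i$ maximizing $|c_{n,k}|$. By (4.9) and the choice of $\ell$,
$$C_1^{-1}\lambda^{-n/2}\|w_n\|\le|c_{n,k_1}|,\qquad|c_{n,k_i}|\le\tfrac12|c_{n,k_{i+1}}| .$$
Fix $x$ with $(x-2)\beta_0\ge\log(2K)$. Apply Lemma 4 with $a_i=\log_2|c_{n,k_i}|$ and $\Theta_i=\log_2\Delta_{k_i}$. Except with probability $(2K)^{-n}$, the numbers $|c_{n,k_i}|\Delta_{k_i}$ occupy at least $e^{-x}\beta_0n$ dyadic intervals. There are only $K^n$ words, so this holds for all words with $w_n\ne0$, outside a negligible event in $\mathcal G$.

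We can then select at least $e^{-x}\beta_0n/3$ of these numbers with successive ratios at least 4. For large $n$, all of them exceed $4\|w_n\|$, since $\Delta_k\ge\delta'$. Fix the other bits. Different values of the selected bits give values of $X_n^s(z)$ that are more than $2\|w_n\|$ apart. Therefore
$$\mathbb P\big(\mathrm{dist}(X_n^s(z),R)\le\|w_n^s\|\ \big|\ \mathcal G\big)\le K\,2^{-e^{-x}\beta_0n/3}=K\cdot K^{-3\eta n}, \tag{4.11}$$
where the equality defines $\eta>0$. The essential point is that $\eta$ does not depend on $\vartheta$.

*Step 3: few words are possible given $\mathcal G$.* Let $\tilde X_t^s$ be $X_t^s(z)$ with the active bits set to zero, and put $h_t^s=\delta\sum_{k\le t,\ k\text{ active}}|c^s_{t,k}|$. Call $t$ *critical* for $s$ if $h_t^s>0$ and $\mathrm{dist}(\tilde X_t^s,R)\le h_t^s$. At a noncritical time, the interval $(r_{j-1},r_j]$ containing $X_t^s(z)$ does not depend on the active bits.

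Call $t$ *late* if $(t-L,t]$ contains no active time. Here $L$ is a multiple of $2\ell$ with $(1-a^p)^{L/(2\ell)}\le\eta/2$. Split time into segments of length $L/2$. A late time lies in the first segment or in a segment whose predecessor has no run. By Hoeffding's inequality for independent indicators, there are at most $\eta n$ late times up to $n$, outside a negligible event depending only on the $I_k$.

Condition again on the $I_k$, and fix a word $s$ of length $n$. Assign each non-late time $t\le n$ to the last run that starts no later than $t$. Each run receives at most $L+p$ times. Call it *bad* if one of them is critical.

Let $t$ be assigned to a run, and let $k$ attain the maximum in (4.10). If $t$ is critical, then $c_{t,k}\ne0$, and $Y_k$ lies within $C_0\delta$ of one of $K-1$ points determined by the variables at other times. So a run is bad with conditional probability at most $\vartheta'=(L+p)K\vartheta$, given all the variables that precede it. Those variables determine which earlier runs are bad. The probability of at least $\eta n/(L+p)$ bad runs is therefore at most
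$$2^n(\vartheta')^{\eta n/(L+p)}\le(2K)^{-n},$$
once $\vartheta$ is small enough. This choice fixes $\delta$, $\delta'$ and $\mathcal N$.

Thus, outside a negligible event in $\mathcal G$, every word has at most $2\eta n$ critical times. Consider the words of length $n$ followed from $z$ for some value of the active bits. They form a tree in which the first $d$ letters are forced, and letter $t+d$ is forced unless $t$ is critical. Each path has at most $2\eta n$ branching points, so there are at most $K^{2\eta n}$ such words.

Summing (4.11) over those with $w_n^s\ne0$ bounds the left side of (4.3) by $K^{1-\eta n}+Ce^{-cn}$. Lemma 2 completes the proof. □

**Proof of Theorem 2:** The constants $b$, $M$ and $\kappa$ can be chosen uniformly over the stated models, and (4.4) holds with $V$ replaced by 1. We show that, for uniform constants $n_0$ and $c>0$,
$$ED(Z_{n_0},Z_{n_0}')\le1-c\qquad\text{if }V(z)+V(z')\le M. \tag{4.12}$$

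Choose $n_1$ so that $E[\kappa^\tau;n_1<\tau<\infty]\le1/8$ whenever $|z-z'|\le1$. Apply Lemma 3 again, with $C_0=C_1+1$ and a new $\vartheta\le1/8$, and shrink $\mathcal N$ accordingly.

First suppose that $|z-z'|\le\delta$ and $\tau>d$. Let $\mathcal A=\{I_1=\dots=I_p=1\}$. For each word of length $t$, (4.9) and the line after it give $\|w_t\|\le C_1|c_{t,k}|$ for some $k\le\min(t,p)$. On $\mathcal A$, separation at time $t+d$ along this word puts $Y_k$ within $C_0\delta$ of one of $K-1$ points determined by the other innovations. Hence
$$\mathbb P(\tau\le n_1+p\mid\mathcal A)\le(n_1+p)K^{n_1+p+1}\vartheta .$$
By the Markov property at time $p$, for small $\vartheta$,
$$E[D(Z_p,Z_p')\mid\mathcal A]\le\delta+\tfrac18+\kappa^{n_1}\mathbb P(\tau\le n_1+p\mid\mathcal A)\le\tfrac12 .$$
Thus $ED(Z_p,Z_p')\le1-a^p/2$ for such pairs.

Now suppose that the support of $\mu_0$ is unbounded above; the other case is symmetric. When $\varepsilon_t>0$ we have $X_t\ge\varepsilon_t/\Lambda-\Lambda-|Z_{t-1}|$. So we can choose successively bounded open intervals $J_1,J_2,\dots$ of positive $\mu_0$-mass with the following property. If $V(z)\le M$ and $\varepsilon_t\in J_t$ for all $t\le T$, then $X_t(z)>\Lambda$ for $1\le t\le T$.

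On this event both trajectories use regime $K$ at times $d+1,\dots,T+d$. Hence $|Z_T-Z_T'|\le C\lambda^{T-d}$, with $C$ independent of $T$. Fix $T\ge d$ so that this is at most $\delta$, and shrink $\mathcal N$ so that $\mu(J_t)>\mu_0(J_t)/2$ for $t\le T$. On the event, the preceding bound applies to the pair $(Z_T,Z_T')$. This proves (4.12) with $n_0=T+p$.

Decrease $\beta$ so that $(1+2\beta b)(1-c)<1$. At $n=n_0$, all three bounds in (4.5) are now uniformly less than 1. Iteration gives $ED_\beta(Z_n,Z_n')\le C\rho^nD_\beta(z,z')$, and (3.1) follows.

By (3.1), any two laws invariant under $P^q$ coincide, and Theorem 1 supplies one. Integrating over $z'$ with respect to it gives (R1) and (4.7) with $N=q=1$ and uniform constants. Steps 4 and 5 of Lemma 2 then give (R2) and (2.2) uniformly. □

For Theorem 3 we count words for all nearby thresholds at once, as Nogueira *et al.* (2018) and Gaivão (2022) do for deterministic interval maps. Call a set $T$ of times *overdetermined* for $s$ if there are numbers $\alpha_t$ with
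$$\sum_{t\in T}\alpha_tw_t^s=0,\qquad\sum_{t\in T}\alpha_t=1 .$$

**Lemma 5.** *Let $\eta_1>0$. For all large $m$, every $T\subset\{1,\dots,m\}$ with $|T|>\eta_1m$ is overdetermined for every word of length $m$.*

**Proof:** For each $k$ there are finitely many families $\{w_t^s:t\in T'\}$ with $T'\subset\{1,\dots,k\}$. So there is $C(k)$ such that every vector $w$ in the span of such a family has a representation whose coefficients have $l_1$-norm at most $C(k)\|w\|$. Choose integers $1=m_0<m_1<\dots<m_{2p+2}$ with $C(m_i)\lambda^{m_{i+1}}<1$ and $m_i\le\eta_1m_{i+1}/2$.

Suppose that $T$ is not overdetermined. If $t\in T$ and $t>m_{i+1}$, then $w_t$ is outside the span of $\{w_u:u\in T,\ u\le m_i\}$. Otherwise $w_t-\sum_u\alpha_uw_u=0$ with $\sum_u|\alpha_u|<1$, and the coefficients of this relation have nonzero sum.

If $T$ met all the intervals $(m_1,m_2],(m_3,m_4],\dots,(m_{2p+1},m_{2p+2}]$, we would therefore have $p+1$ linearly independent vectors in dimension $p$. So $T$ misses some $(m_i,m_{i+1}]$, and $|T\cap[1,m_{i+1}]|\le\eta_1m_{i+1}/2$.

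A relation among the $w_{t,u}$ with $t>u$ gives the same relation among the $w_t$. We may thus restart the argument at $u=m_{i+1}$, and continue until fewer than $m_{2p+2}$ times remain. This gives $|T|\le\eta_1m/2+m_{2p+2}$, which is at most $\eta_1m$ for large $m$. □

**Proof of Theorem 3:** For each overdetermined pair $(s,T)$, fix one choice of the $\alpha_t$. By (4.1), the variable $\zeta_{s,T}=\sum_{t\in T}\alpha_tX_t^s(z)$ does not depend on $z$. Let $\mathcal E_0$ be the countable set of all atoms of these variables.

Fix a threshold vector $r^0$ with no coordinate in $\mathcal E_0$, and fix $0<\eta<\log(1/\lambda)$. Put $\eta_1=\eta/((K+1)\log K)$, and take $m\ge d/\eta_1$ as in Lemma 5. Call $(\varepsilon_1,\dots,\varepsilon_m)$ *good* if
$$|\zeta_{s,T}-r_j^0|>2\delta\sum_{t\in T}|\alpha_t|$$
for all $j$ and all overdetermined $(s,T)$ with $s$ of length $m$. For small $\delta>0$, this fails with probability at most $K^{-m}$. For a good block, any $z$ and any $s$, Lemma 5 shows that $X_t^s(z)$ is within $2\delta$ of a given $r_j^0$ at no more than $\eta_1m$ times.

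Let $\mathcal U$ be the set of threshold vectors with $\max_j|r_j-r_j^0|<\delta$. Consider all words of length $m$ followed from a given ball of radius $\delta$, with thresholds in $\mathcal U$. Letter $t+d$ is forced by the preceding letters unless $X_t^s$, evaluated at the center of the ball, is within $2\delta$ of some $r_j^0$. So a good block allows at most $K^{d+(K-1)\eta_1m}\le K^{K\eta_1m}$ words. Any block allows at most $K^m$.

Each word maps the ball into another ball of radius $\delta$, so these bounds multiply over successive blocks. The blocks are independent, and each bound has mean at most $K^{K\eta_1m}+1\le e^{\eta m}$.

Let $\mathcal W_n$ be the set of words of length $n$ followed from some $|z|\le e^{\eta n}$ with some thresholds in $\mathcal U$. Covering these starting points by $Ce^{p\eta n}$ balls gives $E|\mathcal W_n|\le Ce^{(p+1)\eta n}$.

Put $\mathcal Y_n=\{\xi_n^s:s\in\mathcal W_n\}$ and $h_n=2\lambda^ne^{\eta n}$. Partition $\mathbb R$ into intervals of length $h_n$. Call an interval $J$ *heavy* if $\mathbb P(\mathrm{dist}(J,\mathcal Y_n)\le h_n)>e^{-\eta n}$. A point is within $h_n$ of at most four intervals, so at most $Ce^{(p+2)\eta n}$ intervals are heavy. Let $\mathcal E(\mathcal U)$ be the set of points lying in a heavy interval for infinitely many $n$. Then
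$$\dim_H\mathcal E(\mathcal U)\le\frac{(p+2)\eta}{\log(1/\lambda)-\eta}. \tag{4.13}$$

Suppose that $r\in\mathcal U$ has no coordinate in $\mathcal E(\mathcal U)$. For $|z|\le e^{\eta n}$, the event in (4.3) puts a threshold within $h_n$ of $\mathcal Y_n$. Its probability is therefore at most $Ke^{-\eta n}$ for all large $n$. For $|z|>e^{\eta n}$ we have $V(z)e^{-\eta n}\ge1$. Thus (4.3) holds.

Finally, for each large integer $k$ take $\eta=1/k$. Cover the threshold vectors that avoid $\mathcal E_0$ by countably many such sets $\mathcal U$, and let $\mathcal E_k$ be the union of the corresponding sets $\mathcal E(\mathcal U)$. By (4.13), $\mathcal E=\mathcal E_0\cup\limsup_k\mathcal E_k$ has dimension zero. If no threshold lies in $\mathcal E$, then none lies in $\mathcal E_k$ for large $k$. So (4.3) holds, and Lemma 2 applies. □

**Proof of Theorem 4:** We encode an irrational rotation as a piecewise contraction, which is a known device (Laurent and Nogueira, 2018; Pires, 2019). Additional regimes then cancel the previous innovation.

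Let $\alpha=\sum_{k\ge1}3^{-k!}\in(0,1/2)$, and write $\{\cdot\}$ for the fractional part. Define a 1-periodic function by
$$G(u)=\sum_{k\ge1}2^{-k}\,1\big[u\ge\{\tfrac12+k\alpha\}\big],\qquad0\le u<1 .$$
Since $\alpha$ is irrational, $G$ is strictly increasing on $[0,1)$, with values in $[0,1]$. On the circle, $dG=\sum_k2^{-k}\delta_{1/2+k\alpha}-\delta_0$. Comparing jumps gives, for $0\le u<1$,
$$G(u+\alpha)=\tfrac12G(u)+G(\alpha)+\tfrac12\,1[u\ge\tfrac12]-1[u\ge1-\alpha]. \tag{4.14}$$

Let $\gamma>0$ be smaller than every gap in the support of $\mu$. Let $U$ be uniform on $[0,1)$ and independent of $\{\varepsilon_t\}_{t\ge0}$, and put
$$X_t=\gamma G(U+t\alpha)+\varepsilon_t .$$
The intervals $[y,y+\gamma]$, for $y$ in the support, are disjoint. So $X_{t-1}$ determines $y=\varepsilon_{t-1}$, and (4.14) becomes
$$X_t=\frac{X_{t-1}-y}2+\gamma G(\alpha)+\frac\gamma2\,1\big[X_{t-1}\ge y+\gamma G(\tfrac12)\big]-\gamma\,1\big[X_{t-1}\ge y+\gamma G(1-\alpha)\big]+\varepsilon_t .$$
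Ties have probability zero. Hence this is (2.1), with three regimes for each $y$.

The process is a factor of the product of an irrational rotation and an i.i.d. shift, so every power of the shift is ergodic. However,
$$\limsup_{t\to\infty}\mathrm{Cov}(X_0,X_t)=\gamma^2\,\mathrm{Var}\,G(U)>0 .$$
Since $X_t$ is bounded, this excludes ψ-weak dependence.

For odd $Q\ge1$ and $\zeta=e^{-2\pi iQ\alpha}$, the $Q$th Fourier coefficient of $dG$ is $-2/(2-\zeta)$. Thus $|\hat G(Q)|\ge1/(3\pi Q)$. Take $Q=3^{k!}$ and $n=Q^{k-1}$ with $k\ge3$. The distance from $Q\alpha$ to the integers is at most $2Q^{-k}\le1/(6n)$. By Bessel's inequality,
$$\mathrm{Var}\sum_{t=1}^nX_t\ge\gamma^2|\hat G(Q)|^2\Big|\sum_{t=1}^ne^{2\pi iQ\alpha t}\Big|^2\ge\frac{\gamma^2}{36\pi^2}\,n^{2-2/(k-1)} .$$
The variance is also $O(n^2)$, which proves the stated limit. Either (2.2) or (2.3), applied to a scaled truncation of the identity, would make the variance $O(n)$. □
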